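\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\SW}{\mathrm{SW}}

\title{Envy-Free and Universally Truthful Mechanisms\\ with Unlimited Subsidy: The Cost in Welfare}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Goko et al.\ showed that, for matroidal valuations, one unit of subsidy per agent reconciles truthfulness, envy-freeness, and utilitarian optimality. For general valuations the three are incompatible. We ask how much welfare must be given up by a designer who may spend any amount of money, may randomize among deterministic mechanisms, and knows the distribution of the valuations. For $n$ agents with monotone valuations and a sufficiently large polynomial number of items, we construct an i.i.d.\ distribution on which every deterministic truthful and envy-free mechanism obtains at most a $(1+o(1))/n$ fraction of the expected optimal welfare. The same bound follows for universally truthful mechanisms that are envy-free ex post. It is matched by giving all items to one agent, and it holds even for dichotomous valuations, which differ from matroidal ones only in that they need not be submodular. In contrast, under independent, finitely supported priors, Bayesian truthfulness is compatible with ex post envy-freeness and optimal welfare. Finally, for submodular valuations, $m$ items, and $n\ge3$, the best ratio of a deterministic envy-free \emph{maximal-in-range} mechanism is $\Theta(\min\{n,\sqrt m\})$.
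\end{abstract}

\section{Introduction}

Suppose that several research groups share the instruments of a laboratory. Each group can run its experiment in a number of ways, and each way needs a particular combination of time slots. The slots in one combination are complements, while different combinations are substitutes. The manager wants many valuable experiments to be run. She also wants the groups to state their needs honestly, and she wants no group to prefer the treatment of another. Can she achieve this if she has money with which to compensate them?

Any two of these goals can be met. The Vickrey--Clarke--Groves (VCG) mechanism is truthful and utilitarian optimal. Every utilitarian optimal allocation can be made envy-free by subsidies \cite{HS}. Finally, the \emph{grand-bundle mechanism} gives all items to an agent who values them most and pays that value to everyone else. It is truthful and envy-free \cite{CI,Goko}, but with $n$ agents it guarantees only a $1/n$ fraction of the optimal welfare.

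Goko, Igarashi, Kawase, Makino, Sumita, Tamura, Yokoi, and Yokoo \cite{Goko} asked how much money is needed to meet all three goals. They proved that one unit per agent suffices for matroidal valuations, and that $m$ units suffice for superadditive valuations on $m$ items. For general valuations, they observed that no amount suffices, by results of P\'apai \cite{Papai} and of Feldman and Lai \cite{FL}.

These impossibility results concern exact optimality, which confines the designer to Groves payments. They do not exclude a small loss of welfare, and they do not address a designer who randomizes or who has a prior over the valuations. In this paper we determine the loss for such a designer, provided that truthfulness and envy-freeness hold for every outcome of her random choices.

\subsection{Our contributions}

Our main result (Theorem~\ref{thm:main}) concerns general monotone valuations. For every $\varepsilon\in(0,1)$ and $m\ge m_0=O(n^3\log(n/\varepsilon))$, we give an i.i.d.\ distribution of valuations on which every deterministic truthful and envy-free mechanism loses a factor of at least $(1-\varepsilon)n$ in expected welfare. The mechanism must have these two properties on the whole class of valuations, but it may be tailored to the distribution. It may also discard items, treat agents asymmetrically, make arbitrary transfers, and use unlimited computation. Thus, for such $m$, the grand-bundle mechanism is optimal up to a factor $1-\varepsilon$ among all universally truthful, ex post envy-free mechanisms.

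In Section~\ref{sec:dich} we prove the same bound for dichotomous valuations, with a larger polynomial number of items. Hence, if submodularity is dropped from the definition of matroidal valuations, the best ratio jumps from $1$ to essentially $n$. Without truthfulness, unit subsidies still suffice for envy-freeness in this larger class \cite{BKNS}.

The proof examines when an agent can receive a bundle that another agent values more. This must happen whenever a mechanism serves several agents who have the same tastes but different intensities. We show that a mechanism which allows it must withhold from the first agent all bundles that would leave the second with nothing of value (Lemma~\ref{lem:block}). We then show that, for fixed reports of the remaining agents, it can allow this for only a small fraction of a family of mutually conflicting valuations of the second agent (Lemma~\ref{lem:incomp}). In our distribution, two agents can be served together only if each values the other's bundle.

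Two further results delimit the theorem. For independent, finitely supported priors, there is a Bayesian truthful mechanism that is always envy-free and utilitarian optimal (Theorem~\ref{thm:bayes}). So envy-freeness creates a gap of essentially $n$ between Bayesian and dominant-strategy implementation. For submodular valuations, a ratio of $\min\{n,\lceil\sqrt m\rceil\}$ is achievable. For $n\ge3$ this is optimal up to a constant among deterministic maximal-in-range mechanisms, and up to $O(\sqrt{\log m})$ among distributions over them (Theorem~\ref{thm:sub}). We do not determine the best ratio of arbitrary mechanisms for submodular valuations.

\subsection{Related work}

Halpern and Shah \cite{HS} introduced the subsidy model. One unit per agent eliminates envy for additive goods \cite{Brustle}, for additive goods and chores \cite{LMS}, and for dichotomous valuations \cite{BKNS}; see \cite{DS} for more general valuations. These papers do not impose truthfulness.

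VCG is envy-free for unit-demand agents \cite{Leonard}, for superadditive agents \cite{Papai}, and for additive agents with a common capacity \cite{Cohen1}. Feldman and Lai \cite{FL} ruled out exact optimality for unequal capacities. Together with \cite{Papai}, theirs is the closest predecessor of our lower bounds. Cohen et al.\ \cite{Cohen2} characterized the allocation rules that admit truthful and envy-free payments by the absence of negative cycles in a graph of constraints. The proof of Lemma~\ref{lem:exchange} exhibits such a cycle. In scheduling, truthfulness has been combined with envy-freeness \cite{CK,FW} and with anonymity \cite{ADL}. Like those works, we exploit profiles in which two agents are nearly identical.

Universal truthfulness is a standard way to use randomness in combinatorial auctions \cite{DNS06}. Our bounds do not cover the weaker notion of truthfulness in expectation, used for fair division in \cite{BT}. The set system behind our distribution is due to Nisan \cite{Nisan}, who used it for communication lower bounds. Our Bayesian mechanism adapts the expected-externality payments of d'Aspremont and G\'erard-Varet \cite{AGV}. A maximal-in-range $O(\sqrt m)$-approximation, without an envy requirement, appears in \cite{DNS10}.

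\section{Model}

There are $n\ge2$ agents and a set $M$ of $m$ indivisible items.

\subsubsection*{Valuation functions}
A \emph{valuation} is a monotone function $v\colon2^M\to\mathbb R_+$ with $v(\emptyset)=0$. We use the following classes.
\begin{description}
\item[General:] all valuations with $v(M)\le m$, as in \cite{Goko}.
\item[Submodular:] general valuations with $v(S)+v(T)\ge v(S\cup T)+v(S\cap T)$ for all $S,T$.
\item[Dichotomous:] valuations whose marginal values all lie in $\{0,1\}$.
\end{description}
A valuation is \emph{matroidal} if it is dichotomous and submodular. We call a valuation $f$ \emph{simple} if it takes only the values $0$ and $1$, and we then call $S$ an \emph{$f$-set} if $f(S)=1$. Two simple valuations $f,g$ are \emph{incompatible} if every $f$-set meets every $g$-set. For an item $a$, the simple valuation $\chi_a$ has $\chi_a(S)=1$ exactly when $a\in S$.

\subsubsection*{Allocations and fairness with a subsidy}
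An allocation is a tuple $A=(A_1,\dots,A_n)$ of disjoint bundles. Its welfare is $\SW=\sum_iv_i(A_i)$, and $\OPT$ denotes the maximum welfare. Agent $i$ also receives a subsidy $p_i$, and her utility is $v_i(A_i)+p_i$. The outcome is \emph{envy-free} if $v_i(A_i)+p_i\ge v_i(A_j)+p_j$ for all $i,j$. Our lower bounds allow subsidies of either sign.

\subsubsection*{Mechanisms}
A deterministic mechanism maps each profile of valuations from a given class to an outcome. It is \emph{truthful} if no agent can ever gain by reporting another valuation from the class, and \emph{envy-free} if all its outcomes are. A \emph{universally truthful, ex post envy-free} mechanism is a probability distribution over deterministic mechanisms with both properties. The \emph{ratio} of a mechanism is the least $\alpha$ such that $\OPT\le\alpha\,\E[\SW]$ at every profile. The grand-bundle mechanism has ratio at most $n$.

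We often fix the reports of all but two agents, whom we call $1$ and $2$. When they report $(v,w)$, we write $(S,p)$ and $(T,q)$ for their bundles and subsidies, and $u_1(v,w)$ and $u_2(v,w)$ for their utilities under these reports. Agent $1$'s \emph{menu at $w$} is the set of pairs $(S,p)$, called \emph{options}, that she can obtain against $w$. An option is \emph{worth} $v(S)+p$ to $v$. Agent $2$'s menus are defined likewise.

In a truthful mechanism a menu has at most one option per bundle, and each agent receives an option of maximum worth. In particular, her utility is monotone in her own valuation, and it rises by at most $\eta$ if all her values rise by at most $\eta$. Envy-freeness between the two agents says that
\begin{equation}\label{eq:ef}
\delta(T)\le u_1(v,w)-u_2(v,w)\le\delta(S),\qquad\text{where }\delta=v-w.
\end{equation}
So identical agents have the same utility, and we put $U(w)=u_1(w,w)=u_2(w,w)$.

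\section{General monotone valuations}

Fix $\varepsilon\in(0,1)$ and set
\[
k=\lceil2n^2/\varepsilon\rceil,\qquad m_0=\lceil4n^3\ln k\rceil,\qquad L=100k^2,\qquad c=21L.
\]
Our main theorem is the following.

\begin{theorem}\label{thm:main}
Let $m\ge m_0$. There is a finitely supported distribution on general valuations such that, when the $n$ valuations are drawn from it independently, every deterministic truthful and envy-free mechanism for general valuations satisfies
\begin{equation}\label{eq:main}
(1-\varepsilon)\,n\;\E[\SW]\le\E[\OPT],\qquad\text{with }\E[\OPT]>0.
\end{equation}
Hence every universally truthful, ex post envy-free mechanism for general valuations has ratio at least $(1-\varepsilon)n$.
\end{theorem}

The last assertion follows from the first by averaging over the random choice of mechanism. We prove the first on a finite class. Let $V$ be the set of integer-valued valuations with $v(M)\le c$.

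\begin{proposition}\label{prop:int}
For $m\ge m_0$, there is a distribution on $V$ such that, when the valuations are drawn from it independently, every deterministic truthful and envy-free mechanism for $V$ satisfies \eqref{eq:main}.
\end{proposition}

Dividing by $c$ turns $V$ into a set of general valuations, so the proposition implies the theorem. The next example shows the behavior that the proof has to control.

\begin{example}
Split $M$ into two fixed halves, and run VCG for two agents subject to each receiving one half. This mechanism is truthful and envy-free \cite{Leonard}. Let $f(S)=1$ if $S$ contains a half, and $f(S)=0$ otherwise. At the profile $(f,2f)$ both agents are served, although agent $2$ values agent $1$'s bundle more than agent $1$ does. But the mechanism never offers a bundle that meets both halves, so it gives no value to any valuation incompatible with $f$.
\end{example}

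The next two subsections show that restrictions of this kind are unavoidable. Throughout them, we fix a deterministic truthful and envy-free mechanism for $V$ and the reports of all but two agents. We may assume that subsidies are integers. Indeed, every incentive or envy constraint has the form $p\ge p'+t$ with $t$ an integer, so it survives rounding all subsidies down.

\subsection{Structure of menus}

\begin{lemma}\label{lem:block}
Let $g$ be simple, let $s\ge50$, and let $w,\,w-sg\in V$ with $w(M)\le c/3$. Suppose that agent $1$ receives a $g$-set at $(w-sg,w)$. Then, for every $v\in V$ with $v(M)\le c/3$, her bundle $B$ at $(v,w)$ satisfies $g(M\setminus B)=1$.
\end{lemma}

The idea is as follows. If agent $1$ could obtain a bundle that leaves no $g$-set, then agent $2$'s utility would jump down at the point where agent $1$ switches to that bundle. Agent $2$ must therefore be unable to move this point. We find a report with which she does move it.

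\begin{proof}
Suppose that $g(M\setminus B)=0$. Since $g(M)=1$, we have $B\neq\emptyset$. Call a set \emph{blocking} if it contains $B$, \emph{good} if it is a non-blocking $g$-set, and \emph{poor} otherwise. We use the same words for options. Let $b$ be the indicator of the blocking sets, and let $h=g(1-b)$ be the indicator of the good sets.

All valuations constructed below agree with $w$ on subsets of $M\setminus B$. At a profile of such valuations, if one agent receives a blocking set, then $\delta$ vanishes on the other agent's bundle. So \eqref{eq:ef} gives two facts.
\begin{enumerate}
\item[(B1)] If agent $1$ receives a blocking set $S$, then $u_2\le u_1$ and $\delta(S)\ge0$.
\item[(B2)] If $\delta>0$ on all blocking sets, then agent $2$ does not receive a blocking set.
\end{enumerate}

\smallskip\noindent\textbf{Step 1: agent 1's menu at $w$.}
Write $U=U(w)$. By hypothesis $u_1(w-sg,w)\le U-50$. Hence every option in this menu with $g=0$ is worth at most $U-50$ to $w$. Let the best blocking option be worth $U-\kappa$ to $w$. If $(B,p)$ is the option received by $v$, then all subsidies in the menu are at most $v(M)+p$. Thus $0\le\kappa\le w(M)+v(M)\le2c/3$.

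We claim that $\kappa\ge24$. Otherwise, let agent $1$ report $w-25g+(\kappa+1)b$. The best blocking option has $g=1$, and it is worth $U-24$ to this report. All good options, and all options with $g=0$, are worth at most $U-25$. So she receives a blocking $g$-set $S$. Then $\delta(S)=\kappa-24<0$, contrary to (B1).

It follows that an option worth $U$ to $w$ is good. Its bundle is a $g$-set and therefore meets $B$. Fix an item $a$ in the intersection, and define
\[
z(\sigma,\eta,\xi)=w-\sigma h+\eta\chi_a+\xi b
\]
for integers $0\le\sigma\le24$, $0\le\eta\le4$, and $0\le\xi\le\kappa-\eta$. These functions are monotone, because $w-\sigma h=(w-\sigma g)+\sigma gb$. They are bounded by $w(M)+\kappa\le c$, so they lie in $V$.

To $z=z(\sigma,\eta,\xi)$, the best blocking option at $w$ is worth $U-\kappa+\eta+\xi$. The best non-blocking options are worth $U-\sigma+\eta$ to $z$, and each of them is worth $U$ to $w$. Since agent $2$ does not envy agent $1$, we obtain
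\begin{equation}\label{eq:below}
u_2(z,w)\ge U\qquad\text{if }\xi<\kappa-\sigma.
\end{equation}
If instead $\eta=0$ and $\xi=\kappa-\sigma+1$, then agent $1$ receives a blocking set, and (B1) gives $u_2(z,w)\le U-\sigma+1$.

\smallskip\noindent\textbf{Step 2: a second report for agent 2.}
Let $w'=z(0,4,\kappa-24)$ and $U'=U(w')$. Since $w'\ge w$, \eqref{eq:below} gives $U'\ge u_2(w',w)\ge U$. We next show that
\begin{equation}\label{eq:above}
u_2(z,w')\le U-\sigma+5\qquad\text{for }z=z(\sigma,0,\kappa-\sigma+1),\ \sigma\in\{12,24\}.
\end{equation}
Let $w''=w+(\kappa-24)b$. By (B2), agent $2$ receives a non-blocking set at $(z,w'')$, and $w''=w$ on such sets. Hence $u_2(z,w'')\le u_2(z,w)\le U-\sigma+1$. As $w'\le w''+4$, this proves \eqref{eq:above}.

Take $z_0=z(24,0,\kappa-23)$. We have $z_0\le w'$ everywhere, so \eqref{eq:ef} and \eqref{eq:above} give $u_1(z_0,w')\le u_2(z_0,w')\le U-19$. On blocking sets and poor sets, $w'\le z_0+4$. Therefore, in agent $1$'s menu at $w'$,
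\begin{equation}\label{eq:bad}
\text{every blocking or poor option is worth at most $U-15$ to $w'$.}
\end{equation}
At $(w'-\chi_a,w')$, agent $1$'s bundle does not contain $a$, since otherwise $\delta(S)=-1<0=\delta(T)$. Her utility there is at least $U'-1$. With \eqref{eq:bad}, this shows that her menu at $w'$ has a good option that avoids $a$ and is worth at least $U'-1$ to $w'$.

\smallskip\noindent\textbf{Step 3: the contradiction.}
Let $z_1=z(12,0,\kappa-11)$. The option just found gives $u_1(z_1,w')\ge U'-13\ge U-13$. By \eqref{eq:bad}, agent $1$'s bundle at $(z_1,w')$ is not poor. If it were good, then $\delta(S)\le-12$, and \eqref{eq:ef} would give $u_2(z_1,w')\ge U-1$. But \eqref{eq:above} gives $u_2(z_1,w')\le U-7$. So she receives a blocking option, worth at least $U'-13$ to $z_1$.

Now let $z_2=z(12,4,\kappa-13)$. We have
\[
z_2=z_1+2=w'+11\ \text{ on blocking sets},\qquad z_2=w'-12\ \text{ on good sets},\qquad z_2=w'\ \text{ on poor sets}.
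\]
Thus, at $w'$, some blocking option is worth at least $U'-11$ to $z_2$, while all other kinds of option are worth at most $U'-12$. Agent $1$ therefore receives a blocking set at $(z_2,w')$. By (B1) and \eqref{eq:bad},
\[
u_2(z_2,w)\le u_2(z_2,w')\le u_1(z_2,w')\le U-15+11<U.
\]
This contradicts \eqref{eq:below}, which applies to $z_2$ because $\kappa-13<\kappa-12$.
\end{proof}

The lemma has a consequence that is not needed for Theorem~\ref{thm:main} but helps to interpret it.

\begin{corollary}\label{cor:highest}
Consider a deterministic truthful and envy-free mechanism for the class of all valuations, with no bound on $v(M)$. If its ratio is finite, then $v_i(A_i)\ge v_j(A_i)$ for all $i,j$ at every profile.
\end{corollary}

\begin{proof}
The proof of Lemma~\ref{lem:block} uses integrality and the bound $c$ only to keep the reports in the class. So the lemma holds here without them, in any unit of money.

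Suppose that $v_1(A_1)<w(A_1)$, where $w=v_2$. Let $P$ be the largest subsidy in agent $1$'s menu at $w$. Then $P\le v_1(A_1)+p_1<U(w)$. Let $g$ indicate the sets with $w>0$, and choose the unit so that $50$ is smaller than $U(w)-P$ and than every positive value of $w$. Then $w-50g$ is a valuation whose utility against $w$ exceeds $P$, so it receives a $g$-set. By the lemma, agent $1$ can never obtain $M$ against $w$. However, a finite ratio forces her to receive $M$ if she values only $M$, and values it highly enough.
\end{proof}

The two positive results of \cite{Goko} have this property. The matroidal mechanism gives each agent a bundle with $v_i(A_i)=|A_i|$. For superadditive valuations, $v_j(A_i)>v_i(A_i)$ would allow welfare to be increased by handing $A_i$ to $j$. The corollary does not apply to randomized mechanisms, whose deterministic components may all have infinite ratio. For them we need the next step.

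\subsection{Incompatible valuations}

A \emph{level} is one of the $k$ numbers $L,L-100,\dots,L-100(k-1)$. For a level $y$ and a simple valuation $f$, we say that agent $1$ \emph{undercuts} $yf$ if she receives an $f$-set at $((y-60)f,\,yf)$. An option whose bundle is an $f$-set is called an \emph{$f$-option}.

\begin{lemma}\label{lem:undercut}
Let $f,g$ be incompatible. Suppose that agent $1$ undercuts $yf$, and let $U=U(yf)$.
\begin{enumerate}
\item[(a)] In agent $1$'s menu at $yf$, the largest subsidy of an $f$-option is $U-y$, and all other options have subsidy at most $U-60$.
\item[(b)] Let $z=(y-1)f+tg$ for an integer $0\le t\le6L$. At $(z,yf)$, agent $2$ receives an $f$-option with subsidy $U-y$. Hence no option in her menu at $z$ is worth more than $U$ to $yf$.
\end{enumerate}
\end{lemma}

\begin{proof}
Undercutting gives $u_1((y-60)f,yf)\le U-60$, which bounds the subsidy of every option with $f=0$. So the utility $U$ comes from an $f$-option. This proves (a).

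Consider the profile $(z,yf)$. Since $z(M)\le7L=c/3$, Lemma~\ref{lem:block} gives $f(M\setminus S)=1$, and hence $g(S)=0$. Agent $1$'s utility is at least $U-1$. By (a), she must receive an $f$-option with subsidy $U-y$, so $u_1=U-1$ and $\delta(S)=-1$. As $T$ is disjoint from an $f$-set, $g(T)=0$. Now \eqref{eq:ef} forces $f(T)=1$ and $u_2=U$.
\end{proof}

\begin{lemma}\label{lem:incomp}
Let $f,g$ be incompatible. If agent $1$ undercuts $y_1f$ and $y_2f$ for two levels $y_1<y_2$, then she undercuts $xg$ for no level $x$. Consequently, if $f_1,\dots,f_k$ are pairwise incompatible, she undercuts $yf_a$ for at most $k$ of the $k^2$ pairs $(y,a)$.
\end{lemma}

\begin{proof}
Suppose that she also undercuts $xg$. Write $U_1=U(y_1f)$, $U_2=U(y_2f)$, and $U_0=U(xg)$. For integers $0\le y\le L$, put $z_y=yf+3Lg$.

\smallskip\noindent\textbf{Step 1: $U_2\ge U_1+59$.}
Consider the profile $((y_1-1)f,\,y_2f)$. By Lemma~\ref{lem:undercut}(b), agent $2$'s menu has an $f$-option with subsidy $U_1-y_1$, and it has no subsidy above $U_1$. Since $y_2>y_1$, she receives an $f$-option with subsidy at least $U_1-y_1$. Agent $1$ does not envy her, so $u_1\ge U_1-1$. On the other hand, $y_1\le y_2-100$, so Lemma~\ref{lem:undercut}(a) gives $u_1\le U_2-60$.

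\smallskip\noindent\textbf{Step 2: agent 1 receives no $f$-set at any profile $(z_y,z_{y'})$.}
Let $z^*=(x-1)g+6Lf$. Apply Lemma~\ref{lem:undercut}(b) with $f$ and $g$ exchanged. Agent $2$'s menu at $z^*$ has a $g$-option with subsidy at least $U_0-L$, and no subsidy above $U_0$. To $z_{y'}$, that option is worth at least $U_0+2L$, while an option with $g=0$ is worth at most $U_0+L$. So agent $2$ receives a $g$-set at $(z^*,z_{y'})$.

Agent $1$ then receives an option $(S,p)$ with $f(S)=0$, worth at most $L+p$ to $z^*$. Thus every $f$-option in her menu at $z_{y'}$ has subsidy at most $p-5L$. Such an option is worth at most $p-L$ to $z_y$, so $z_y$ prefers $(S,p)$.

\smallskip\noindent\textbf{Step 3: $u_2(z_y,z_0)\ge U_1+57$ for every $y>0$.}
Let $y'<y$. At $(z_y,z_{y'})$ we have $\delta=(y-y')f$ and, by Step~2, $\delta(S)=0$. Hence \eqref{eq:ef} gives $f(T)=0$ and $u_1=u_2$. All the valuations $z_y$ are at least $z_0$, and they agree with $z_0$ where $f=0$. Truthfulness therefore yields
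\[
u_2(z_y,z_{y'})=u_2(z_y,z_0)=u_1(z_y,z_0)=U(z_0)\qquad\text{whenever }y'<y.
\]
Take $y=y_2-1$ and $y'=y_2-2$. By Lemma~\ref{lem:undercut}(b), agent $2$ can obtain an $f$-option with subsidy $U_2-y_2$. Thus $U(z_0)\ge U_2-2\ge U_1+57$.

\smallskip\noindent\textbf{Step 4: the contradiction.}
Let $w=z_{y_1-1}$. By Lemma~\ref{lem:undercut}(b), every option with $g=0$ in agent $2$'s menu at $w$ is worth at most $U_1$ to $w$. By Step~3,
\[
u_2(w,w-50g)\ge u_2(w,z_0)-50>U_1 .
\]
So agent $2$ receives a $g$-set at $(w,w-50g)$. Apply Lemma~\ref{lem:block} with the two agents exchanged. Her bundle $T$ at $(w,y_1f)$ must satisfy $g(M\setminus T)=1$. But $T$ is an $f$-set by Lemma~\ref{lem:undercut}(b), and $f,g$ are incompatible.

For the last assertion, either each $f_a$ is undercut at no more than one level, or only one $f_a$ is undercut at all.
\end{proof}

\subsection{The hard distribution}

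We use Nisan's family of partitions \cite{Nisan}, and include its short proof.

\begin{lemma}\label{lem:partitions}
If $m\ge m_0$, there are $D=k^{n+1}$ partitions of $M$, each into $n$ nonempty blocks, such that any two blocks from different partitions intersect.
\end{lemma}

\begin{proof}
In each partition, put every item in a uniformly random block, independently. Two given blocks from different partitions are disjoint with probability $(1-n^{-2})^m\le k^{-4n}$. There are fewer than $(Dn)^2\le k^{2n+4}\le k^{4n}$ such pairs. So with positive probability they all intersect, and then no block is empty.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:int}]
Each agent $i$ draws her valuation as follows, with all choices independent and uniform. She assigns one of $k$ colors to each of the $D$ partitions, and she picks a color $a_i$ and a level $y_i$. For each color $a$, let $f_{i,a}$ be the simple valuation with $f_{i,a}(S)=1$ exactly when $S$ contains a block of a partition that she colored $a$. Her valuation is $v_i=y_if_{i,a_i}$. We say that she \emph{likes} the partitions that she colored $a_i$.

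\smallskip\noindent\textbf{The optimum.}
Each agent likes each partition independently with probability $1/k$. So, except with probability $(1-k^{-n})^D\le e^{-k}\le1/k$, some partition is liked by everyone. Distributing its blocks gives welfare at least $nL(1-1/k)$. Hence
\[
\E[\OPT]\ge nL(1-2/k)\ge nL(1-\varepsilon/4).
\]

\smallskip\noindent\textbf{The mechanism.}
Call an agent \emph{served} if her bundle has positive value to her. Suppose that $i$ and $j$ are both served and that $y_i<y_j$. Their bundles are disjoint, so the blocks that serve them belong to the same partition, which both of them like. Thus $A_i$ is an $f_{j,a_j}$-set.

Regard $i$ and $j$ as agents $1$ and $2$. No subsidy in $i$'s menu exceeds her utility $y_i+p_i$. If she reported $(y_j-60)f_{j,a_j}$, her present option would be worth $y_j-60+p_i>y_i+p_i$, so she would receive an $f_{j,a_j}$-set. That is, $i$ undercuts $v_j$.

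Whether $i$ undercuts $v_j$ does not depend on $v_i$. Condition on the valuations of the other $n-2$ agents and on $j$'s coloring. The valuations $f_{j,1},\dots,f_{j,k}$ are pairwise incompatible, and $(y_j,a_j)$ is still uniform. By Lemma~\ref{lem:incomp}, $i$ undercuts $v_j$ with probability at most $1/k$. The same holds with $i$ and $j$ exchanged, and $\Pr[y_i=y_j]=1/k$. So two given agents are both served with probability at most $3/k$.

If $N$ agents are served, then $\SW\le LN\le L\bigl(1+\binom N2\bigr)$. Therefore
\[
\E[\SW]\le L\Bigl(1+\frac3k\binom n2\Bigr)\le L(1+3\varepsilon/4).
\]
Since $(1-\varepsilon)(1+3\varepsilon/4)\le1-\varepsilon/4$, inequality \eqref{eq:main} follows.
\end{proof}

\subsection{Without dominant strategies}

Given a prior, a mechanism is \emph{Bayesian truthful} if a true report maximizes each agent's expected utility when the other valuations are drawn from the prior and reported truthfully. Under this weaker requirement, money removes the loss entirely. This applies in particular to the prior of Theorem~\ref{thm:main}.

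\begin{theorem}\label{thm:bayes}
For general valuations drawn independently from known, finitely supported distributions, there is a deterministic Bayesian truthful mechanism that is envy-free and utilitarian optimal at every profile, with subsidies in $[0,(2n+1)m]$.
\end{theorem}

\begin{proof}
For each profile $v$, fix a utilitarian optimal allocation. An allocation admits envy-free subsidies if no reassignment of its bundles increases welfare \cite{HS}. So we may choose envy-free subsidies $q(v)$ with $\min_iq_i(v)=0$. As the agent with zero subsidy is not envious, $q(v)\in[0,m]^n$. Let $\pi_i(v)\in[0,m]$ be agent $i$'s standard VCG payment. Define
\[
t_i(v_i)=\E_{v_{-i}}\bigl[q_i(v)+\pi_i(v)\bigr],\qquad p_i(v)=q_i(v)+2nm-\sum_{j=1}^nt_j(v_j).
\]
Each $t_j$ lies in $[0,2m]$, which gives the range of the subsidies. The vectors $p$ and $q$ differ by the same amount in every coordinate, so $p$ is envy-free. By independence, for every report of agent $i$, her expected subsidy is $-\E_{v_{-i}}[\pi_i(v)]$ plus a constant. Her expected incentives are therefore those of VCG.
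\end{proof}

\section{Dichotomous valuations}\label{sec:dich}

We now transfer the lower bound to valuations with the same marginal values as matroidal ones. The parameters $c$ and $m_0$ are as above.

\begin{theorem}\label{thm:dich}
Let $m\ge(2c+1)m_0$, a threshold of order $n^7\varepsilon^{-2}\log(n/\varepsilon)$. Then both assertions of Theorem~\ref{thm:main} hold with dichotomous valuations in place of general valuations.
\end{theorem}

\begin{proof}
Let $M_0$ be a set of $m_0$ items, and let $V$ be the class defined above on $M_0$. Regard $M$ as containing $2c+1$ copies of each item of $M_0$; any remaining items will have no value. For $S\subseteq M_0$ and $X\subseteq M$, let $\mu(S,X)$ be the number of copies of items of $S$ that are missing from $X$. For $v\in V$, define
\[
\hat v(X)=\max_{S\subseteq M_0}\bigl(v(S)-\mu(S,X)\bigr).
\]
We have $\hat v(\emptyset)=0$, because $v\le c$. Adding an item to $X$ raises each term of the maximum by $0$ or $1$, and all terms are integers. So $\hat v$ is dichotomous.

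Given a deterministic truthful and envy-free mechanism for dichotomous valuations, we construct one for $V$. On the profile $(v_i)$, run the given mechanism on $(\hat v_i)$, and let $(X_i,\hat p_i)$ be agent $i$'s outcome. Give her a set $A_i$ that attains the maximum in $\hat v_i(X_i)$, together with the subsidy $p_i=\hat p_i-\mu(A_i,X_i)$.

Since $\mu(A_i,X_i)\le v_i(A_i)\le c$, the set $X_i$ contains a majority of the copies of each item of $A_i$. Hence the sets $A_i$ are disjoint. For every $v\in V$,
\[
v(A_i)+p_i\le\hat v(X_i)+\hat p_i,
\]
with equality for $v=v_i$. Thus a truthful agent has the same utility as before, while neither a misreport nor another agent's outcome is worth more than before. So the new mechanism is truthful and envy-free.

Its welfare is at least that of the given mechanism, because $v_i(A_i)\ge\hat v_i(X_i)$. Moreover, the optimum for $(\hat v_i)$ is at least the optimum for $(v_i)$, as one sees by allocating all copies of an item together. Hence \eqref{eq:main} holds for the image of the distribution of Proposition~\ref{prop:int} under $v\mapsto\hat v$.
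\end{proof}

\section{Submodular valuations}

The preceding proofs use complementarities, and for submodular valuations we obtain a tight bound only for a restricted family. A mechanism is \emph{maximal-in-range} (MIR) if it maximizes welfare over a fixed set $\mathcal R$ of allocations and pays $p_i=\sum_{j\ne i}v_j(A_j)-H_i(v_{-i})$, where the functions $H_i$ are arbitrary. Such mechanisms are truthful.

\begin{theorem}\label{thm:sub}
Let $n\ge3$ and $m\ge2$, and consider submodular valuations.
\begin{enumerate}
\item[(a)] Some envy-free MIR mechanism has ratio at most $\min\{n,\lceil\sqrt m\rceil\}$.
\item[(b)] Every envy-free MIR mechanism has ratio at least $\min\{n,\sqrt{m/2}\}$.
\item[(c)] Every distribution over envy-free MIR mechanisms has ratio $\Omega(\min\{n,\sqrt{m/\log m}\})$.
\end{enumerate}
\end{theorem}

Fix an envy-free MIR mechanism, any two agents $1$ and $2$, and a set $Q$ of three items. Let the other agents report zero, and let the reports of agents $1$ and $2$ depend only on the items of $Q$. Let $\mathcal P$ be the set of unordered pairs $\{A_1\cap Q,A_2\cap Q\}$ with $A\in\mathcal R$. A pair $\{S,T\}\in\mathcal P$ is \emph{best at $w$} if it maximizes $w(S)+w(T)$ over $\mathcal P$.

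Let $W\subset\mathbb R^7$ consist of the strictly increasing valuations on $Q$ with $w(Q)<1$ that satisfy the submodular inequality strictly for incomparable sets. This set is open and convex, and its closure contains every submodular valuation on $Q$ with $w(Q)\le1$.

\begin{lemma}\label{lem:exchange}
Suppose that $\{S,T\}$ is the only best pair at some point of $W$ and is not best at another. Then $\mathcal P$ contains a pair obtained from $\{S,T\}$ by replacing one of its sets with a set incomparable to it.
\end{lemma}

\begin{proof}
Distinct pairs define linear functions of $w$ with distinct $0/1$ coefficient vectors, and no three such vectors are collinear. So three pairs tie only on a set of codimension at least two. Following a generic segment between the two given points, we find $w\in W$ at which exactly two pairs, $\{S,T\}$ and $\{S',T'\}$, are best. If they share a set, the other two sets have equal value and are therefore incomparable. Otherwise the four sets are distinct, and we derive a contradiction. From here the two pairs play symmetric roles, so we may name the sets such that $S,T,S'$ are nonempty.

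For $y\in\mathbb R^3$, let $w^y$ be obtained from $w$ by adding $\tau y$ to the values of $S,T,S'$. We use finitely many $y$. For small $\tau>0$, all the $w^y$ lie in $W$, and at each profile of them the two agents receive one of the two pairs in some order.

All four orders occur in $\mathcal R$. Indeed, for the perturbations $(3,2,0)$ and $(2,2,0)$, the pair $\{S,T\}$ is chosen, and \eqref{eq:ef} gives $S$ to whichever agent has the first perturbation. The perturbations $(0,0,2)$ and $(0,0,1)$ do the same for $\{S',T'\}$.

Identical agents have equal utilities, so $H_1=H_2=:H$ as functions of the other agent's report. By \eqref{eq:ef}, $H(v_1)-H(v_2)\ge(v_1-v_2)(A_2)$. Now take
\[
y^1=y^5=(2,2,0),\qquad y^2=(-1,-3,0),\qquad y^3=(4,2,2),\qquad y^4=(-1,-1,2).
\]
At $(w^{y^t},w^{y^{t+1}})$ for $t=1,2,3,4$, the unique welfare-maximizing orders are $(T,S)$, $(T',S')$, $(S,T)$, and $(S',T')$, respectively. Hence $H(w^{y^t})-H(w^{y^{t+1}})$ is at least $3\tau$, $-2\tau$, $3\tau$, and $0$, respectively. Summing gives $0\ge4\tau$.
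\end{proof}

\begin{lemma}\label{lem:classes}
The items that are allocated somewhere in $\mathcal R$ can be partitioned into classes such that, in every allocation of $\mathcal R$, no class meets two bundles and no bundle meets three classes.
\end{lemma}

\begin{proof}
Call items $a,b$ \emph{separated} if some allocation in $\mathcal R$ gives them to different agents $i,j$. Let $\ell$ be a third agent. Consider the profile $v_j=\chi_b$, $v_i=\chi_a/4$, $v_\ell=\chi_a/2$, with all other reports zero. The mechanism must give $b$ to $j$, and $a$ to $i$ or $\ell$. By \eqref{eq:ef}, it gives $a$ to $\ell$. Repeating such replacements shows that any two agents can receive $a$ and $b$, in either order.

We claim that not being separated is an equivalence relation on the allocated items. Suppose that $a,b$ are separated and that $d$ is separated from neither. Let $Q=\{a,b,d\}$, and let agent $1$ be an agent who can receive $d$. The only pair in $\mathcal P$ with two nonempty sets is $\{\{a\},\{b\}\}$. It is the only best pair near the valuation $\min\{|S|,1\}$, and it is not best near $\chi_d$. Lemma~\ref{lem:exchange} then yields a second pair with two nonempty sets, a contradiction. Take the classes of this relation.

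Suppose that some agent, called $1$, can receive a set $Q$ of three pairwise separated items. At a generic point of $W$ near $|S|/3$, the only best pair is a partition $\{S,T\}$ of $Q$. Any set that can replace a part of a partition is contained in that part. By Lemma~\ref{lem:exchange}, $\{S,T\}$ is therefore best throughout $W$. One of its parts contains two items $a,b$. Near the valuation $\max\{\chi_a,\chi_b\}$, this partition has value close to $1$, while a pair that separates $a$ and $b$ has value close to $2$. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sub}]
(a) The grand-bundle mechanism is MIR and has ratio at most $n$. Alternatively, let $r=\lceil\sqrt m\rceil$ and split $M$ into at most $r$ blocks of size at most $r$. Run VCG with upfront subsidy $m$, subject to each agent receiving at most one block. This is a unit-demand auction, so it is envy-free \cite{Leonard}.

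Join each agent to the blocks that meet her bundle in an optimal allocation, and weight each edge by her value for the block. By subadditivity, the total weight is at least $\OPT$. The bipartite graph has maximum degree at most $r$, so its edges split into $r$ matchings by K\H{o}nig's theorem. One of them has weight at least $\OPT/r$.

(b) If the ratio is finite, every item is allocated somewhere in $\mathcal R$. Let there be $t$ classes. If agents want distinct single items from the largest class, at most one of them is served, so the ratio is at least $\min\{n,m/t\}$. If a single additive agent wants one item from each class, she receives at most two, so the ratio is at least $t/2$. One of these bounds is at least $\min\{n,\sqrt{m/2}\}$.

(c) Let $r=\min\{n,\lceil\sqrt{m/\log_2m}\,\rceil\}$. Take additive valuations in which each item, independently, has value $1$ to a uniformly random one of $r$ fixed agents and value $0$ to all others. Then $\OPT=m$. Fix one deterministic mechanism and its classes. A binomial variable with mean $\nu$ is at least $x$ with probability at most $2^{-x}$ whenever $x\ge6\nu$. So, except with probability $1/m$, every agent wants at most $6|C|/r+3\log_2m$ items of every class $C$. By Lemma~\ref{lem:classes}, the expected welfare is at most $6m/r+6r\log_2m+1=O(m/r)$. Averaging over the mechanisms completes the proof.
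\end{proof}

\section{Conclusion}

For general and for dichotomous valuations, with a sufficiently large polynomial number of items, requiring both truthfulness and envy-freeness costs a factor of essentially $n$ in welfare. The cost remains with unlimited subsidies, a known i.i.d.\ prior, and a random choice among deterministic mechanisms. On the same priors it disappears under Bayesian truthfulness.

Our results leave two quantitative questions. In terms of the number of items, and with enough agents, Theorem~\ref{thm:main} gives a lower bound of $\Omega((m/\log m)^{1/3})$ for universally truthful mechanisms, and we do not know the right exponent. For submodular valuations, we do not know whether the polynomial bound of Theorem~\ref{thm:sub} extends beyond maximal-in-range mechanisms.

\end{document}
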